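# Lower Bounds on Dimensionality Reduction for PCA Outlier Detection, with a Matching Random Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Combinatorial search can select $k$ outliers for rank-$r$ Principal Component Analysis (PCA) and certify how close the selection is to the optimum. On large data the search runs after dimensionality reduction, and the certificate then refers only to the reduced data. We study how small the reduced dimension can be if accuracy $1\pm\delta$ is to be kept, for $k>r$ and small $\delta$.

For linear maps chosen independently of high-dimensional data, the answer is $\Theta(r\log(2k/r)/\delta^2)$. The lower bound holds for every procedure that must recover a nearly optimal outlier subset. A Gaussian projection attains it, regardless of the number of points, and improves the known $O((r+k)/\delta^2)$ bound.

If the errors of all subsets of at most $k$ outliers must be preserved at all ranks up to $r$, the same lower bound holds for nonlinear, data-dependent maps, provided that $k\ge r/\delta^{2+\eta}$ for a fixed $\eta>0$. For $r/\delta\le k\le r/\delta^2$ the answer for such maps is $\Theta(k)$.

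## 1 Introduction

A few corrupted points can ruin a low rank model. One remedy is to delete the $k$ points whose removal makes the rank-$r$ PCA error smallest. This problem is computationally hard, even to approximate (Fomin et al. 2019).

The Chunk-$A^*$ algorithm (Wan and Schweitzer 2021) addresses it by searching over outlier subsets. One variant finds an optimal subset, and the faster variants report a bound on their sub-optimality. The stated time and memory costs are proportional to the dimension of the data, and the algorithm has an optional first step that reduces this dimension to a value $r_d$. All four of its experiments on big datasets use that step, but its guarantees do not account for it. We ask how far $r_d$ can be lowered before those guarantees stop applying to the original data.

Some sufficient values follow from earlier work. Let $n$ be the number of points and $\delta$ the desired relative accuracy. Deleting $k$ columns and fitting rank $r$ is a constrained approximation of rank $r+k$. The sketches of (Cohen et al. 2015) therefore apply, with a dimension that is linear in $k$. Another approach preserves the best fit of every subset of the points (Kerber and Raghvendra 2015), or the distances to affine hulls of a few points (Magen 2007). There the dimension grows with $n$. The bounds of (Charikar and Waingarten 2022) are free of $n$ but do not treat outliers. The sampling method of (Deshpande and Pratap 2020) treats outliers under an assumption on the inlier error.

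Lower bounds are known for related tasks, including oblivious subspace embeddings (Nelson and Nguyen 2014) and the preservation of pairwise distances (Larsen and Nelson 2017; Alon and Klartag 2017; see also Jain 2026). We know of no earlier bound that determines the joint dependence on $r$, $k$ and $\delta$ for outlier detection. Table 1 compares the results.

| Reduction | Dimension |
|---|---|
| Top principal directions (Cohen et al. 2015), up to a fixed offset in the errors | $O((r+k)/\delta)$ |
| Random projection (Cohen et al. 2015) | $O((r+k)/\delta^2)$ |
| Random projection, affine fits of all subsets (Kerber and Raghvendra 2015) | $\tilde O(r^2\log n/\delta^3)$ |
| Gaussian projection (this paper) | $O(r\log(2k/r)/\delta^2)$ |
| Deterministic nonlinear map (this paper) | $O(k+r/\delta)$ |
| Any data-independent linear map (this paper) | $\Omega(r\log(2k/r)/\delta^2)$ |
| Any map, $k\ge r/\delta^{2+\eta}$ (this paper) | $\Omega_\eta(r\log(2k/r)/\delta^2)$ |

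Table 1: Bounds on the reduced dimension for $k>r$. Section 3 gives the exact requirements for the last two rows.

### Our Approach

The lower bound for arbitrary maps uses the counting strategy of (Larsen and Nelson 2017). Their argument relies on the preservation of inner products. Here we control only column lengths and smallest eigenvalues, and the inner products of the construction can lie below the accuracy $\delta$. We instead build a seminorm from Schur complements. With it, each point can be made to carry $r$ times as much information as in the pairwise setting.

For the upper bound, a union bound over outlier subsets is too expensive. We group the subsets into $(2k/r)^{O(r)}$ classes and control each class as a whole.

### Our Results

- A data-independent linear map needs $\Omega(r\log(2k/r)/\delta^2)$ dimensions when $k>r$ and the original dimension is large. No change to the search can avoid this.
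- For $k\ge r/\delta^{2+\eta}$, the same bound holds for every map that preserves the errors of all subsets of at most $k$ outliers at all ranks up to $r$.
- A Gaussian projection matches both bounds. With high probability, every sub-optimality bound computed after it transfers to the original data, with the loss of a factor $1+O(\delta)$.
- Keeping the top $d$ principal directions can lose an unbounded factor when $r<d<r+k$.

### Paper Organization

Section 2 defines reductions, and Section 3 states the theorems. Sections 4 and 5 prove the lower bounds. Section 6 gives the matching reductions, and Section 7 treats the top principal directions.

## 2 The Error of Reduced Data

Let $X=(x_1\dots x_n)$ be an $m\times n$ matrix. For an outlier subset $S$, write $T$ for its complement and $X_T$ for the matrix of inliers. As in (Wan and Schweitzer 2021), PCA is uncentered. The rank-$\rho$ error is

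$$E_X(S,\rho)=\sum_{j>\rho}\lambda_j(X_T^\top X_T)=\min_Q\|X_T(I-Q)\|_F^2. \tag{1}$$

The eigenvalues are in decreasing order, and $Q$ ranges over orthogonal projections of rank at most $\rho$. Put $E_X^*=\min_{|S|\le k}E_X(S,r)$.

**Definition.** A $d\times n$ matrix $Y$ is a *$\delta$-reduction* of $X$ if, for all $|S|\le k$ and all $0\le\rho\le r$,

$$(1-\delta)E_X(S,\rho)\le E_Y(S,\rho)\le(1+\delta)E_X(S,\rho). \tag{2}$$

Let $D(r,k,\delta)$ be the least $d$ such that every matrix, of any size, has a $\delta$-reduction with $d$ rows. There is no restriction on how $Y$ is obtained.

Suppose that a search on $Y$ returns $S$ with a fractional bound $b$, meaning that $E_Y(S,r)\le(1+b)E_Y^*$. Then (2) gives

$$E_X(S,r)\le(1+b)\,\frac{1+\delta}{1-\delta}\,E_X^*. \tag{3}$$

Throughout the paper,

$$1\le r\le k,\qquad 0<\delta\le10^{-3},\qquad \kappa=k/r,\qquad L=\log(2\kappa).$$

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. For a matrix $M$, we write $\|M\|$ for the operator norm and $\lambda(M)$ for the smallest eigenvalue of $M^\top M$. Thus $E_X(S,\rho)=\lambda(X_T)$ when $|T|=\rho+1$.

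## 3 Bounds on the Reduced Dimension

**Theorem 1. (Arbitrary maps)**

a. $D(r,k,\delta)\ge\min\{k/2,\ r/(36\delta^2)\}$.

b. If $k\ge rL/\delta^2$, then $D(r,k,\delta)\ge c\,\dfrac{r}{\delta^2}\log\dfrac{\delta^2k}{rL}$.

**Theorem 2. (Data-independent linear maps)** Let $k>r$, $n=k+r+1$ and $m\ge Cn/\delta^2$. Let $\Pi$ be a random $d\times m$ matrix chosen independently of the data. Suppose that a procedure receives $\Pi$ and $\Pi X$ and outputs a subset $S$ of size $k$. If, for every $m\times n$ matrix $X$, it achieves $E_X(S,r)\le(1+\delta)E_X^*$ with probability at least $0.9$, then $d\ge crL/\delta^2$.

**Theorem 3. (Upper bounds)** Let $X$ be any matrix.

a. If $\Pi$ has $d\ge CrL/\delta^2$ rows and independent $N(0,1/d)$ entries, then $\Pi X$ is a $\delta$-reduction of $X$ with probability at least $0.99$.

b. A $\delta$-reduction with $k+r+2\lceil2r/\delta\rceil$ rows can be computed deterministically from one singular value decomposition.

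**Theorem 4. (Top principal directions)** Let $d>r$. Project $X$ onto its top $d$ principal directions, and let $S$ be an optimal outlier subset of the projected data. The supremum of $E_X(S,r)/E_X^*$ over $X$ is at least $1+k/(d-r)$. It is infinite if $d<r+k$.

By (3), Theorems 2 and 3a match up to a constant for all $k>r$. For arbitrary maps we obtain the following.

**Corollary.** Fix $\eta>0$. Then

$$D(r,k,\delta)=\begin{cases}\Theta(k)&\text{if } r/\delta\le k\le r/\delta^2,\\[2pt] \Theta_\eta(rL/\delta^2)&\text{if } k\ge r/\delta^{2+\eta}.\end{cases}$$

**Proof:** The first case follows from Theorems 1a and 3b. In the second case the upper bound is Theorem 3a, and $\delta^2\kappa\ge\kappa^a$ with $a=\eta/(2+\eta)$. If $\kappa$ exceeds a constant depending on $\eta$, then $\delta^2\kappa/L\ge(2\kappa)^{a/2}$, and Theorem 1b applies. Otherwise $L$ is bounded in terms of $\eta$, and Theorem 1a suffices. ■

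Theorem 1 asks more of the reduction than Theorem 2 does. Some stronger requirement is unavoidable, since a map that sees the data could solve the problem first and encode only the answer.

## 4 Lower Bounds for Arbitrary Maps

The matrices in this section have $n=k$ columns, so (2) applies to every set $T$ of columns. The bounds extend to larger $n$ by appending zero columns, which (2) with $\rho=0$ forces to remain zero.

### Orthonormal Data

Let $\sigma_j$ denote the $j$th elementary symmetric polynomial. We use the fact that the cone

$$\{h\in\mathbb R^k:\ \sigma_1(h)\ge0,\dots,\sigma_{r+1}(h)\ge0\} \tag{4}$$

is convex (Gårding 1959; Renegar 2006). Its use for matrices with positive semidefinite small principal submatrices follows (Blekherman et al. 2022).

**Proof of Theorem 1a:** Let $X=I_k$, and let $Y$ be a $\delta$-reduction with $d$ rows. By (2) with $\rho=r-1$, any $r$ columns of $Y$ are independent, so $d\ge r$. We may therefore assume that $k\ge2r$ and $d\le k/2$.

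Put $H=Y^\top Y/(1-\delta)-I$. By (2) with $\rho=0$, we have $\operatorname{tr}H\le3\delta k$. By (2) with $\rho=r$, all principal submatrices of $H$ of order $r+1$ are positive semidefinite. The value of $\sigma_j$ at the eigenvalues of $H$ is the sum of the principal minors of order $j$. Hence the vector of eigenvalues lies in (4).

At least $k-d$ eigenvalues equal $-1$. Average over the permutations of the other $d$. This gives a vector in (4) with $k-d$ entries equal to $-1$ and $d$ entries equal to some number $a$. From now on $\sigma_j$ is evaluated at this vector. Since $\sigma_1=\operatorname{tr}H\ge0$, we have $a\ge(k-d)/d\ge k/(2d)\ge1$.

The polynomial $f(x)=\sum_j\sigma_jx^j=(1+ax)^d(1-x)^{k-d}$ satisfies

$$(1+ax)(1-x)f'(x)=(\sigma_1-kax)f(x).$$

Comparing coefficients, with $\sigma_{-1}=0$ and $\sigma_0=1$, gives

$$(j+1)\sigma_{j+1}+(a-1)j\sigma_j+a(k-j+1)\sigma_{j-1}=\sigma_1\sigma_j.$$

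For $0\le j\le r$ the three terms on the left are nonnegative. By induction, the third term shows that $\sigma_j>0$ for $j\le r$. The cases $j=r$ and $j=r-1$ give

$$a(k-r+1)\sigma_{r-1}\le\sigma_1\sigma_r\le\sigma_1^2\sigma_{r-1}/r.$$

Therefore $9\delta^2k^2\ge ar(k-r+1)\ge rk^2/(4d)$, which gives $d\ge r/(36\delta^2)$. ■

### Data with Probes

Now assume that $k\ge rL/\delta^2$. Then $L\ge2$ and $\kappa\ge\delta^{-2}$. Set

$$t=\Big\lfloor\frac r{(100\delta)^2}\Big\rfloor,\quad \gamma=\sqrt{r/t},\quad \beta=2\delta,\quad N=\lfloor k/L\rfloor,\quad p=k-N.$$

These satisfy $t\ge100r$, $\beta\le\gamma/50$, $p\ge k/2$ and $N/t\ge5000\,\delta^2\kappa/L$.

For a $t$-subset $A$ of $[N]=\{1,\dots,N\}$, define the *probe* $w_A=t^{-1/2}\sum_{i\in A}e_i$, where the $e_i$ are coordinate vectors. The hard inputs are

$$X=(e_1\dots e_N\ \ w_{A_1}\dots w_{A_p}). \tag{5}$$

Below, $J$ always denotes an $r$-subset of $[N]$. The Gram matrix of the vectors $e_i$, $i\in J$, together with $w_A$ has smallest eigenvalue

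$$g(J,A)=1-\sqrt{|J\cap A|/t}.$$

This number lies in $[1-\gamma,1]$. It equals $1-\gamma$ when $J\subseteq A$, and $1$ when $J\cap A=\emptyset$.

**Lemma 1.** There is a family $\mathcal A$ of $t$-subsets of $[N]$ such that $|A\setminus A'|\ge r$ for distinct members, and $\log|\mathcal A|\ge\frac t2\log(\delta^2\kappa/L)$.

**Proof:** Choose members greedily. Each choice excludes at most $2^t\binom Nr\le2^t(2eN/t)^{t/2}$ sets, out of $\binom Nt\ge(N/t)^t$. So $|\mathcal A|\ge(N/(8et))^{t/2}$. ■

Call a $d\times N$ matrix $F$ a *base* if $\lambda(F_J)\ge1-\beta$ for every $J$. A vector $y\in\mathbb R^d$ *realizes $A$ over $F$* if

$$\big|\|y\|^2-1\big|\le\beta\qquad\text{and}\qquad\big|\lambda(F_J\ y)-g(J,A)\big|\le\beta\quad\text{for every }J.$$

Here $(F_J\ y)$ is $F_J$ with the column $y$ appended.

**Lemma 2.** At most $9^d$ members of $\mathcal A$ can be realized over one base.

**Proof:** For $\theta<1-\beta$ define the positive semidefinite quadratic form

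$$q_J^\theta(y)=y^\top F_J(F_J^\top F_J-\theta I)^{-1}F_J^\top y.$$

It is nondecreasing in $\theta$. Taking a Schur complement shows that

$$\lambda(F_J\ y)\ge\theta\iff q_J^\theta(y)\le\|y\|^2-\theta, \tag{6}$$

and the same holds with both inequalities strict. Put $\theta_0=1-2\gamma$, and define the seminorms

$$\|y\|_J=\sqrt{q_J^{\theta_0}(y)},\qquad\|y\|_*=\max_J\|y\|_J.$$

Suppose that $y$ realizes $A$. We derive three estimates.

(i) For every $J$ we have $\lambda(F_J\ y)\ge1-\gamma-\beta\ge\theta_0$. By (6), $\|y\|_*^2\le2\gamma+\beta$, so $\|y\|_*\le1.6\sqrt\gamma$.

(ii) If $J\cap A=\emptyset$, apply (6) with $\theta=1-2\beta\ge\theta_0$. This gives $\|y\|_J^2\le3\beta\le0.06\gamma$.

(iii) If $J\subseteq A$, take $\theta=1-\gamma+\beta$. Then $\lambda(F_J\ y)\le\theta$, so

$$q_J^\theta(y)\ge\|y\|^2-\theta\ge\gamma-2\beta\ge0.96\gamma.$$

Each eigenvalue $\ell$ of $F_J^\top F_J$ is at least $1-\beta$, and hence

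$$\frac{\ell-\theta}{\ell-\theta_0}\ge\frac{\gamma-2\beta}{2\gamma-\beta}\ge0.48.$$

It follows that $\|y\|_J^2\ge0.48\,q_J^\theta(y)\ge0.46\gamma$.

Let $y,y'$ realize distinct sets $A,A'\in\mathcal A$, and choose $J\subseteq A\setminus A'$. By (ii) and (iii),

$$\|y-y'\|_*\ge\|y\|_J-\|y'\|_J\ge(\sqrt{0.46}-\sqrt{0.06})\sqrt\gamma>0.4\sqrt\gamma.$$

The quotient of $\mathbb R^d$ by the kernel of $\|\cdot\|_*$ is a normed space of dimension at most $d$. Choose one realizing vector for each realized set. The balls of radius $0.2\sqrt\gamma$ around these vectors are disjoint, and by (i) they lie in a ball of radius $1.8\sqrt\gamma$. Comparing volumes gives the bound $9^d$. ■

Different inputs may have different bases, so we also need to count the bases.

**Lemma 3.** Let $d\ge r$. There is a set $\mathcal N$ of at most $e^{Ckd}$ matrices with the following property. For every $d\times N$ matrix $F$ whose columns have squared length at most $2$, some $\hat F\in\mathcal N$ satisfies $\|F-\hat F\|\le\delta/3$.

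**Proof:** Round each entry of $F$, independently and without bias, to an adjacent multiple of a number $h$. A $d\times N$ matrix with independent centered entries bounded by $h$ has operator norm at most $C_1h(\sqrt N+\sqrt d)$ with positive probability, for an absolute constant $C_1$ (Vershynin 2018, Theorem 4.4.5). Choose $h$ to make this bound equal to $\delta/3$.

The matrix $\hat F/h$ has integer entries. Their absolute values sum to at most $Nd\omega$, where

$$\omega=1+\frac{\sqrt2}{h\sqrt d}\le\frac{C(1+\sqrt{N/d})}\delta\le C\kappa.$$

The number of such integer matrices is at most

$$2^{Nd}\binom{\lfloor Nd\omega\rfloor+Nd}{Nd}\le(2e(1+\omega))^{Nd}\le e^{CNdL}\le e^{Ckd}.\qquad■$$

**Proof of Theorem 1b:** Let $d=D(r,k,\delta)$, so that $d\ge r$. For each tuple $(A_1,\dots,A_p)\in\mathcal A^p$, take a $\delta$-reduction $(F\ y_1\dots y_p)$ of (5). By (2) at ranks $0$, $r-1$ and $r$:

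- all squared column lengths are within $\delta$ of $1$;
- each $\lambda(F_J)$ is within $\delta$ of $1$;
- each $\lambda(F_J\ y_i)$ is within $\delta$ of $g(J,A_i)$.

Replace $F$ by the matrix $\hat F$ of Lemma 3. Singular values move by at most $\delta/3$, so each value of $\lambda$ above moves by at most $\delta$. Thus $\hat F$ is a base, and each $y_i$ realizes $A_i$ over it.

By Lemma 2, one matrix $\hat F$ accounts for at most $9^{dp}$ tuples. Hence $|\mathcal A|^p\le e^{Ckd}9^{dp}$. Since $p\ge k/2$, this gives $\log|\mathcal A|\le Cd$. Lemma 1 and $t\ge cr/\delta^2$ complete the proof. ■

## 5 A Lower Bound for Data-Independent Maps

We hide the best inliers in the support of a sparse direction of low variance. The information argument is the standard one for sparse PCA (Amini and Wainwright 2009; Vu and Lei 2012).

**Proof of Theorem 2:** Put $s=r+1$, $b=\lfloor n/s\rfloor\ge2$ and $\theta=40\delta$. Fix $s$ disjoint blocks of $b$ indices. Let $A$ contain one independent, uniformly chosen index from each block. Put

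$$\Sigma_A=I-\frac\theta s\mathbf 1_A\mathbf 1_A^\top,$$

and let $X$ have $m$ independent $N(0,\Sigma_A)$ rows. Since $m\ge Cn/\delta^2$, with probability at least $0.99$ we have

$$(1-\delta)\Sigma_A\preceq X^\top X/m\preceq(1+\delta)\Sigma_A$$

(Vershynin 2018, Theorem 4.6.1). On this event, every $S$ of size $k$ has $E_X(S,r)/m$ within a factor $1\pm\delta$ of $1-\theta|T\cap A|/s$. Comparing a successful output with the choice $T=A$ gives

$$1-\theta\frac{|T\cap A|}s\le\frac{(1+\delta)^2}{1-\delta}(1-\theta)\le1-\theta+4\delta.$$

So the event $|T\cap A|\ge0.9s$ has probability at least $0.89$.

Consider a second experiment, in which the rows of $X$ are $N(0,I)$ and independent of $A$. Let $q$ be the probability of the same event. Now $T$ is independent of $A$, so $\mathbb E|T\cap A|\le s/2$ and $q\le5/9$. For fixed $T$, independence of the blocks and the inequality of arithmetic and geometric means give

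$$\mathbb E\,b^{|T\cap A|}\le(2-1/b)^s\le b^{0.6s}.$$

By Markov's inequality we also have $q\le b^{-0.3s}$.

Condition on $\Pi$ and $A$, and let the rows of $O$ be an orthonormal basis of the row space of $\Pi$. Then $\Pi X$ is a function of $OX$. The matrix $OX$ has at most $d$ independent rows, each distributed like a row of $X$. Hence the Kullback–Leibler divergence of the first law of $(A,\Pi,\Pi X)$ from the second is at most

$$\frac d2\big(-\theta-\log(1-\theta)\big)\le\frac{d\theta^2}2.$$

Apply the data processing inequality to the event above. The binary entropy of a probability of at least $0.89$ is below $0.35$, and $q\le5/9$. Therefore

$$\frac{d\theta^2}2\ge0.89\log\frac1q-0.35\ge0.29\log\frac1q\ge0.08\,s\log b.$$

Finally, $b\ge k/s\ge\kappa/2$. So $2\kappa\le4b\le b^3$, and $\log b\ge L/3$. ■

## 6 Matching Reductions

### The Gaussian Projection

We use a result on column selection (Guruswami and Sinop 2012). For any matrix and any $j\ge r$, there are at most $j$ columns whose span approximates the matrix with squared Frobenius error at most $(j+1)/(j+1-r)$ times the best rank-$r$ error. For $j=2r$ this factor is below $2$.

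**Lemma 4.** For every $X$ there are numbers $\mu_i\ge0$ with $\sum_i\mu_i\le1$, and a family $\mathcal U$ of at most $e^{6rL}$ subspaces of dimension at most $4r$, with the following property. Each $S$ with $|S|\le k$ can be assigned a subspace $U\in\mathcal U$ such that

$$\sum_{i\in T}\operatorname{dist}^2(x_i,U)\le3E_X(S,r),\qquad \operatorname{dist}^2(x_i,U)\le4\kappa\mu_iE_X(S,r)\quad(i\in T).$$

**Proof:** Let $S_*$ be an optimal outlier subset, and let $V_*$ be the PCA subspace of its inliers. For $i\in S_*$ put $\mu_i=1/(2k)$. For $i\notin S_*$ put $\mu_i=\operatorname{dist}^2(x_i,V_*)/(2E_X^*)$, or $\mu_i=0$ if $E_X^*=0$. Let $\mathcal U$ consist of the spans of $V_*$ with at most $3r$ columns from $S_*$. Then

$$|\mathcal U|\le\binom{k+3r}{3r}\le(4\kappa)^{3r}\le e^{6rL}.$$

Given $S$, write $E=E_X(S,r)\ge E_X^*$. The rank-$r$ error of $X_{T\cap S_*}$ is at most $E$. Choose at most $2r$ of its columns whose span leaves error at most $2E$. Add the $r$ columns of $X_{T\cap S_*}$ farthest from this span, or all of them if fewer remain. Let $U$ be spanned by $V_*$ and the chosen columns.

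The columns in $T\cap S_*$ have squared distances to $U$ that sum to at most $2E$. Each is at most $2E/r=4\kappa\mu_iE$. The columns in $T\setminus S_*$ have squared distances that sum to at most $E_X^*\le E$. Each is at most $2\mu_iE$. ■

For $U\in\mathcal U$, let $\mathcal R_U$ be the set of nonzero residuals $R=X_T(I-Q)$, where $S$ is assigned to $U$ and $Q$ is an orthogonal projection of rank at most $r$. Subspaces with empty $\mathcal R_U$ are ignored.

**Lemma 5.** If $d\ge4rL$ and $\Pi$ has independent $N(0,1/d)$ entries, then for each $U\in\mathcal U$,

$$\mathbb E\sup_{R\in\mathcal R_U}\left|\frac{\|\Pi R\|_F^2}{\|R\|_F^2}-1\right|\le C\sqrt{rL/d}.$$

**Proof:** Put $\Delta=\Pi^\top\Pi-I$ and $p=2+L\le4L$. For fixed unit vectors $u,v$, the number $u^\top\Delta v$ is an average of $d$ independent centered subexponential variables. Bernstein's inequality gives

$$\big(\mathbb E|u^\top\Delta v|^p\big)^{1/p}\le C\big(\sqrt{p/d}+p/d\big)\le C\sqrt{L/d}. \tag{7}$$

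We first record a bound on weighted sums. Let $\xi_a$ be finitely many random variables, and let $\nu_a\ge0$ be fixed numbers with sum at most $1$. Consider all weights $\omega_a\ge0$ with $\sum_a\omega_a\le9$ and $\omega_a\le16\kappa^2\nu_a$. By Hölder's inequality,

$$\Big(\sum_a\omega_a\xi_a^2\Big)^{1/2}\le3(16\kappa^2)^{1/p}\Big(\sum_a\nu_a|\xi_a|^p\Big)^{1/p}.$$

The right side does not depend on $\omega$, and $(16\kappa^2)^{1/p}\le e^2$. By Jensen's inequality,

$$\mathbb E\sup_\omega\Big(\sum_a\omega_a\xi_a^2\Big)^{1/2}\le3e^2\max_a\big(\mathbb E|\xi_a|^p\big)^{1/p}. \tag{8}$$

Let the columns of $B$ be an orthonormal basis of $U$, and put $Z=(I-BB^\top)X$. Write its columns as $z_i=\|z_i\|v_i$, with unit vectors $v_i$ that depend only on $X$ and $U$. For $R=X_T(I-Q)\in\mathcal R_U$, put $w_i=\|z_i\|^2/\|R\|_F^2$ for $i\in T$, and $w_i=0$ otherwise. Since $\|R\|_F^2\ge E_X(S,r)$, Lemma 4 gives $\sum_iw_i\le3$ and $w_i\le4\kappa\mu_i$.

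With $H=BB^\top R$ we have $R=H+Z_T(I-Q)$. Therefore

$$\begin{aligned}\|\Pi R\|_F^2-\|R\|_F^2={}&\operatorname{tr}(H^\top\Delta H)+2\operatorname{tr}\big(H^\top\Delta Z_T(I-Q)\big)\\&+\operatorname{tr}(Z_T^\top\Delta Z_T)-\operatorname{tr}(QZ_T^\top\Delta Z_T).\end{aligned}$$

Use Cauchy–Schwarz, $\|H\|_F\le\|R\|_F$ and $\|Q\|_F\le\sqrt r$. After division by $\|R\|_F^2$, the four terms are bounded in absolute value by

$$\|B^\top\Delta B\|,\qquad 2\Big(\sum_iw_i\|B^\top\Delta v_i\|^2\Big)^{1/2},$$

$$\sqrt3\Big(\sum_iw_i(v_i^\top\Delta v_i)^2\Big)^{1/2},\qquad \sqrt r\Big(\sum_{i,j}w_iw_j(v_i^\top\Delta v_j)^2\Big)^{1/2}.$$

The first has expectation at most $C\sqrt{r/d}$, because $\dim U\le4r$ (Vershynin 2018, Theorem 4.6.1). For the second, (7) and Minkowski's inequality give

$$\big(\mathbb E\|B^\top\Delta v_i\|^p\big)^{1/p}\le C\sqrt{rL/d}.$$

Now apply (8) to the second and third expressions with $\nu_i=\mu_i$, and to the fourth with $\nu_{ij}=\mu_i\mu_j$. Each has expected supremum at most $C\sqrt{rL/d}$. ■

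**Proof of Theorem 3a:** Define

$$\Phi_U(\Pi)=\sup_{R\in\mathcal R_U}\left|\frac{\|\Pi R\|_F}{\|R\|_F}-1\right|.$$

For $x\ge0$ we have $|x-1|\le|x^2-1|$. So Lemma 5 gives $\mathbb E\Phi_U\le\delta/6$ when the constant in the theorem is large enough.

The function $\Phi_U$ is $1$-Lipschitz in the Frobenius norm. By Gaussian concentration, $\Pr(\Phi_U>\delta/3)\le e^{-d\delta^2/72}$. The probability that this happens for some $U$ is at most $e^{6rL-d\delta^2/72}\le0.01$.

Outside that event, $\|\Pi R\|_F^2$ is within a factor $1\pm\delta$ of $\|R\|_F^2$ for every residual with $|S|\le k$ and $\operatorname{rank}Q\le r$. Taking minima in (1) proves (2). ■

For $k=n$, the theorem says that $O(r\log(2n/r)/\delta^2)$ dimensions preserve the PCA errors of all subsets of $n$ points, at all ranks up to $r$. The inputs of Section 4 show that this is optimal for $n\ge r/\delta^{2+\eta}$.

### The Deterministic Reduction

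We keep the top principal directions and record the length of each discarded component, a device also used in (Sohler and Woodruff 2018). The lengths are spread over several new coordinates.

**Proof of Theorem 3b:** Put $t=\lceil2r/\delta\rceil$ and $\tau=E_X(\emptyset,r+k)$. By interlacing, $\tau\le E_X(S,\rho)$ for all $|S|\le k$ and $\rho\le r$. This is the lower bound that Chunk-$A^*$ uses at its root.

Write $X=P+Z$, where $P$ is the projection of $X$ onto its top $k+r+t$ principal directions. Then $P^\top Z=0$, $\|Z\|_F^2\le\tau$ and $\|Z\|^2\le\tau/t$.

Place the numbers $\|z_i\|^2$ one at a time into the currently lightest of $t$ bins. Each is at most $\tau/t$, so no bin total exceeds $2\tau/t$. Let column $i$ of $Z'$ be $\|z_i\|$ times the coordinate vector of its bin. Then $\|Z'\|^2\le2\tau/t$. Form $Y$ by stacking the coordinates of $P$ on top of $Z'$.

The matrices $X_T^\top X_T$ and $Y_T^\top Y_T$ have equal traces. Each is $P_T^\top P_T$ plus a positive semidefinite matrix of norm at most $2\tau/t$. By Weyl's inequality, the sums of their top $\rho$ eigenvalues differ by at most $2r\tau/t\le\delta E_X(S,\rho)$. ■

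## 7 Keeping Only the Top Principal Directions

**Proof of Theorem 4:** In both examples every column lies on a coordinate axis. Each of the first $r$ axes carries $k+1$ columns of squared length $3$. Every other axis carries total squared length less than $3$. After at most $k$ deletions, the rank-$r$ error is therefore the total squared length remaining on the other axes. Let $M$ be a large integer.

For the first claim, give each of the next $d-r$ axes $M$ short columns of squared length $1/M$. Give each of $k$ further axes one column of squared length $1-1/M$. The projection erases these last $k$ columns, so every optimal subset of the projected data consists of $k$ short columns. Its error on $X$ is $d-r+k-2k/M$, while $E_X^*\le d-r$. Let $M$ tend to infinity.

For the second claim, give each of the next $d-r$ axes one long column of squared length $2$. Add $k+1$ short columns of squared length $1/M$ on the first of these axes, and one unit column on a new axis. The projection erases the unit column. Every optimal subset of the projected data consists of the $d-r$ long columns and $k-(d-r)$ short ones. Its error on $X$ is at least $1$. Since $d-r+1\le k$, we have $0<E_X^*\le(k+1)/M$. ■

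All four big-data experiments of (Wan and Schweitzer 2021) have $r<r_d<r+k$. That paper does not specify its reduction method, and Theorem 4 says nothing about those particular datasets. It does show that keeping the top principal directions gives no worst-case guarantee at those settings.

## 8 Conclusions

For $k>r$, a data-independent linear map can reduce the dimension of PCA outlier detection to order $r\log(2k/r)/\delta^2$ and, in the worst case, no further. If all errors in (2) must be preserved and $k\ge r/\delta^{2+\eta}$, neither nonlinearity nor access to the data improves this order.

For arbitrary maps, two ranges remain unsettled. When $r/\delta^2<k<r/\delta^{2+\eta}$, our bounds differ by a factor of at most $O_\eta(\log(1/\delta))$. When $r\le k<r/\delta$, they place $D(r,k,\delta)$ between $\Omega(k)$ and $O(r/\delta)$. The proof of Theorem 1 also uses column lengths, and we do not know whether it remains true when (2) is required only at rank $r$.

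## References

Alon, N.; and Klartag, B. 2017. Optimal Compression of Approximate Inner Products and Dimension Reduction. In *FOCS*.

Amini, A. A.; and Wainwright, M. J. 2009. High-Dimensional Analysis of Semidefinite Relaxations for Sparse Principal Components. *Annals of Statistics* 37.

Blekherman, G.; Dey, S. S.; Shu, K.; and Sun, S. 2022. Hyperbolic Relaxation of k-Locally Positive Semidefinite Matrices. *SIAM Journal on Optimization* 32.

Charikar, M.; and Waingarten, E. 2022. The Johnson-Lindenstrauss Lemma for Clustering and Subspace Approximation: From Coresets to Dimension Reduction. arXiv:2205.00371.

Cohen, M. B.; Elder, S.; Musco, C.; Musco, C.; and Persu, M. 2015. Dimensionality Reduction for k-Means Clustering and Low Rank Approximation. In *STOC*.

Deshpande, A.; and Pratap, R. 2020. Subspace Approximation with Outliers. In *COCOON*.

Fomin, F. V.; Golovach, P. A.; Panolan, F.; and Simonov, K. 2019. Refined Complexity of PCA with Outliers. In *ICML*. arXiv:1905.04124.

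Gårding, L. 1959. An Inequality for Hyperbolic Polynomials. *Journal of Mathematics and Mechanics* 8.

Guruswami, V.; and Sinop, A. K. 2012. Optimal Column-Based Low-Rank Matrix Reconstruction. In *SODA*.

Jain, V. 2026. The Sharp Dimension Bound in the Johnson–Lindenstrauss Lemma. arXiv:2608.13782.

Kerber, M.; and Raghvendra, S. 2015. Approximation and Streaming Algorithms for Projective Clustering via Random Projections. In *CCCG*. arXiv:1407.2063.

Larsen, K. G.; and Nelson, J. 2017. Optimality of the Johnson-Lindenstrauss Lemma. In *FOCS*.

Magen, A. 2007. Dimensionality Reductions in $\ell_2$ that Preserve Volumes and Distance to Affine Spaces. *Discrete & Computational Geometry* 38(1): 139–153.

Nelson, J.; and Nguyen, H. L. 2014. Lower Bounds for Oblivious Subspace Embeddings. In *ICALP*, 883–894.

Renegar, J. 2006. Hyperbolic Programs, and Their Derivative Relaxations. *Foundations of Computational Mathematics* 6.

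Sohler, C.; and Woodruff, D. P. 2018. Strong Coresets for k-Median and Subspace Approximation: Goodbye Dimension. In *FOCS*.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press, first edition.

Vu, V. Q.; and Lei, J. 2012. Minimax Rates of Estimation for Sparse PCA in High Dimensions. In *AISTATS*.

Wan, G.; and Schweitzer, H. 2021. Accelerated Combinatorial Search for Outlier Detection with Provable Bounds on Sub-Optimality. In *AAAI*.
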